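# Non-Adaptive Group Testing under an Unknown Dilution Law: Blind Almost Exact Decoding at Capacity and the Price of Ignorance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-adaptive group testing seeks $d$ defective items among $N$ by testing pools fixed in advance. We let the outcome of a test depend on the pool size $m$ and on the number of defective items in the pool through a law that is unknown, need not be monotone, and may change with $N$. We assume that $d$ and $N/d$ grow polynomially in $N$, that the number of tests is polynomial in $N$, and that every outcome has probability bounded away from zero.

Let $I(m)$ be the mutual information of one test of size $m$. Recovery with $o(d)$ errors requires $\sum_i I(m_i)\ge(1-o(1))\,d\ln(N/d)$. We prove that this bound is attained for every mixture of polylogarithmically many pool sizes up to $N^{1-\Omega(1)}$, by a random design and a polynomial-time decoder that know neither the law nor $d$. A constant factor more tests gives exact recovery.

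When the false positive and false negative rates depend only on $m$ and grow with it, this gives the sharp threshold over all non-adaptive designs. It also gives the exact cost of choosing pool sizes without knowing these rates: in the worst case, $t\ge dN^{\Omega(1)}$ tests are worth $(1+o(1))\,t/\ln(\min\{t,N\}/d)$ tests of an informed designer.

## 1 Introduction

Dorfman [1] observed that a rare disease can be screened for economically by testing mixtures of blood samples. Group testing studies the general form of this task: find $d$ defective items among $N$ with few tests and a fast decoder [2]. In *non-adaptive* group testing (NAGT), all pools are chosen before any outcome is seen.

### 1.1 Background

Pooling changes the test itself. A defective sample is diluted by the other samples, and several defective samples may react differently from one [3]. Bui, Kojima, Kuribayashi and Echizen [4] studied NAGT in which the error probabilities depend on the number of items in the test, and stressed that no explicit formula for this dependence is available. Their scheme bounds the noise of every test by that of a pool of size $N/2$ and removes it by repetition. It uses about $d^2\log^3N$ tests, and they ask for a reduction to $O(d^2\log N)$ tests and decoding time.

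Three more basic questions lie behind that work. How many tests does a given noise law require? Can an efficient decoder reach this number? What is lost because the law is unknown?

### 1.2 Our contribution

We answer these questions to first order for *almost exact recovery*, meaning $o(d)$ misclassified items with probability $1-o(1)$. We assume that $N^{\gamma}\le d\le N^{1-\gamma}$ for a constant $\gamma>0$, that every outcome has probability at least $\gamma$, and that the number of tests is polynomial in $N$.

1. **A blind decoder reaches the information bound** (Theorems 1 and 2). Fix a mixture of polylogarithmically many pool sizes, each at most $N^{1-\gamma}$. One design and one polynomial-time decoder succeed for every law under which the tests carry $(1+\varepsilon)d\ln(N/d)$ nats in total. With $(1-\varepsilon)d\ln(N/d)$ nats, no non-adaptive design succeeds, even if the law is known and time is unlimited. With $O(d\log N)$ nats, our decoder recovers the defective set exactly.

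2. **The price of ignorance is a logarithm, with leading constant one** (Theorem 3). Suppose the false positive and false negative rates are nondecreasing functions of the pool size. We obtain the sharp threshold with no restriction on pool sizes. If the design must be chosen without knowing these functions, then a budget of $t\ge dN^\gamma$ tests loses a factor $(1+o(1))\ln(\min\{t,N\}/d)$ in the worst case, and no more.

The first result assumes no monotonicity or smoothness. It covers a noisy parity of the number of defective items, and pools of size two that respond only when both members are defective. With uniformly random pools, these are versions of learning sparse parities with noise and of planted dense subgraph, which are believed to be hard in parts of our parameter range. With designed pools, they have no computational gap, even in the leading constant.

Unlike the scheme of [4], ours is randomized, and its decoding time is polynomial in $N$ rather than linear in the number of tests. We therefore do not settle the decoding-time question of [4].

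### 1.3 Paper organization

Section 2 reviews earlier work and Section 3 defines the model. Section 4 describes the scheme, and Section 5 states and proves the theorems. Section 6 compares them with existing results, and Section 7 concludes.

## 2 Related works

### 2.1 General and size-dependent noise

Mutual-information bounds with exhaustive decoding go back to Malyutov [5]; see also [6, 7]. Kaspi, Shayevitz and Javidi [8] found the optimal rate for locating a single target when noise depends on the size of the probed region.

Cheng, Jaggi and Zhou [9] let the outcome depend on the number of defective items through a known monotone function that does not involve the pool size. For noisy functions, their efficient scheme is optimal up to a constant factor. It uses the exact value of $d$.

### 2.2 Efficient decoding at the threshold

The closest results use spatial coupling. Coja-Oghlan and coauthors reached the optimal constant for noiseless tests [10], and for almost exact recovery under fixed, known false positive and false negative rates [11]. For noiseless tests with a constant threshold, the algorithm of [12] attains the threshold of the constant-column design. In all three, the law is fixed, known and independent of the pool size. In coding theory, coupled ensembles are known to perform well over whole classes of channels [13, 14].

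### 2.3 Techniques

We take the seed, the sliding window, successive decoding and the idea of a cleaning step from [10, 11]. Querying correlated inputs to find influential variables is an old idea from learning theory [15]. The harmonic distribution in Theorem 3 is familiar from pricing under unknown demand [16].

The new difficulty is error propagation under an arbitrary law. A pool may contain polynomially many defective items, and one earlier mistake may reverse the meaning of its outcome. Removing every mistake can cost too much. We show that every law has a scale at which mistakes are either harmless or cheap to remove, and that this scale can be learned from the data.

## 3 Problem setup

### 3.1 Notations

Fix constants $\gamma\in(0,1/2)$ and $\varepsilon\in(0,1)$, and let $N$ be large.

- $S$ is the defective set, $d=|S|$, $L=\ln(N/d)$ and $\ell=\lceil\ln^2N\rceil$.
- $\mathrm{Hyp}(R,k,u)$ is the number of marked elements in a uniform $u$-subset of $R$ elements, of which $k$ are marked.
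- For vectors, $|\cdot|$ is the Euclidean norm and $\mathrm{Var}$ is the sum of the coordinate variances. $D(\cdot\|\cdot)$ is relative entropy in nats.
- $\varphi(z)=z\ln z-z+1$.
- $A\lesssim B$ means $A\le cB$ with $c=c(\gamma,\varepsilon)$, and $A\asymp B$ means $A\lesssim B\lesssim A$. All $o(1)$ terms are uniform in the remaining parameters.
- A quantity is *negligible*, written $\mathrm{negl}$, if its absolute value is $N^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability.

We have $\varphi(z)\asymp(z-1)^2$ on $[\gamma,1/\gamma]$, and $D(\mu\|\nu)\asymp|\mu-\nu|^2$ for distributions whose entries are at least $\gamma$. The Chernoff and Bernstein bounds also hold for sampling without replacement [17].

### 3.2 Existing models

In the standard noisy model, a pool without defective items tests positive with probability $\theta_0$, and any other pool tests negative with probability $\theta_1$. In the dilution type 2 model of [4], accuracy falls with the pool size and may rise with the number of defective items. In [9], it depends on the latter only.

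### 3.3 Proposed model: an arbitrary law

A pool with $m$ items, of which $j$ are defective, gives outcome $y$ in a finite alphabet with probability $f_y(m,j)$. Outcomes are independent given the pools and $S$. We call the vector-valued function $f=(f_y)$ the *law*. It may depend on $N$. Let
$$I_f(m)=I(J;Y),\qquad J\sim\mathrm{Hyp}(N,d,m),\quad Y\sim f(m,J).$$

For a budget $t$ and a distribution $w$ of pool sizes, we use the following assumptions.

- **(A1)** $N^\gamma\le d\le N^{1-\gamma}$.
- **(A2)** $f_y(m,j)\ge\gamma$ for all $y,m,j$.
- **(A3)** $t\le N^{1/\gamma}$, and $w$ is supported on at most $(\ln N)^{1/\gamma}$ sizes, each in $[1,N^{1-\gamma}]$.

A *dilution law* is a binary law with $f_1(m,0)=\theta_0(m)$ and $f_0(m,j)=\theta_1(m)$ for $j\ge1$, where $\theta_0,\theta_1$ are nondecreasing with values in $[\gamma,1/2]$.

## 4 Proposed scheme

### 4.1 Overview

The decoder first recovers a short initial segment, the *seed*, without using the law. It then learns the law from tests inside the seed. Finally it sweeps through the other items, using its earlier decisions to interpret each test. If the law is sensitive to earlier mistakes, it corrects each block of items before it proceeds.

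Taylor expansion in $s$ gives a constant $c_1=c_1(\gamma)\ge1$ such that
$$z(z^{-s}-1)+s(z-1)\le-s(1-c_1s)\varphi(z)\qquad(\gamma\le z\le1/\gamma,\ 0\le s\le1).\tag{1}$$
Put
$$c_0=\frac{\varepsilon^2}{100c_1},\qquad\kappa=\frac{\gamma c_0}{10}\le\frac{\gamma}{1000},\qquad H=\lceil N^\kappa\rceil .$$
Let $n$ be the least power of $H$ with $n\ge N^{1-\gamma/2}$, and let $N'=n\lceil N/n\rceil=(1+o(1))N$.

### 4.2 Encoding procedure

Order the items uniformly at random and repeat this order periodically, so that every positive integer is the *position* of an item. We regard $S$ and the pools as sets of positions. A *window* is an interval of $n$ positions, and the seed is $[1,n]$. A *random test in a window* draws $m\sim w$ and pools a uniform $m$-subset of the window.

There are four kinds of tests. All random choices are independent.

1. **Main tests.** Repeat $t$ times: draw $e$ uniformly from $\{n+1,\dots,N'+n\}$, and make a random test in the window ending at $e$.

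2. **Seed tests.** For every $m$ in the support of $w$, and all powers of two $r\le m$ and $b\le t$, form $\lfloor t/(Hb\ell^3)\rfloor$ *batches*. A batch consists of $m-r+r\ell$ distinct random seed items, split at random into a *background* of size $m-r$ and $r$ *groups* of size $\ell$. It receives $b\ell^3$ tests. Each pools the background with one uniform item from each group.

3. **Training tests.** For every $m$ in the support of $w$, test $\lfloor t/H\rfloor$ uniform $m$-subsets of the seed.

4. **Check tests.** For every power $\Lambda<n$ of $H$, cut $(n,N']$ into *blocks* of length $\Lambda$. For each block, make $\lfloor t\Lambda/(\ell N)\rfloor$ random tests in the window that ends where the block ends.

There are at most $1/\kappa$ values of $\Lambda$, so the last three kinds contribute $o(t)$ tests.

### 4.3 Decoding procedure

#### 4.3.1 The seed

Let $x$ belong to a group of a batch. Let $\eta_y(x)$ be the number of tests of the batch that contain $x$ and have outcome $y$, divided by $b\ell^2$. Declare $x$ defective if, for some batch and some $y$, the value $\eta_y(x)$ differs from its median over the group by more than $2/\sqrt b$. Let $p$ be the fraction of the seed declared defective.

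#### 4.3.2 The law and its scale

Let $\hat f_y(m,j)$ be the frequency of outcome $y$ among training tests with $m$ items and $j$ defective items. Set it to $\gamma$ if it is smaller than $\gamma$ or undefined.

In the *ideal model*, we make a random test in a window and let its members be independently defective with probability $p$. For a fixed set $G$ of $R$ positions in the window, let $u$ be the number of pool members in $G$. The numbers of defective members outside and inside $G$ are then
$$K\sim\mathrm{Bin}(m-u,p),\qquad U^\circ\sim\mathrm{Bin}(u,p).$$
In this model define
$$V(R)=\mathbb E\,\mathrm{Var}\big(f(m,K+U^\circ)\mid m,u,K\big),\qquad\|h\|^2=\mathbb E\,|h(m,K+U^\circ)|^2,$$
and define $\hat V$ in the same way from $\hat f$.

Let $g$ be the largest power of $H$ below $n$ with $\hat V(g)\le\hat V(Hg)/\ell$. If there is none, or if $p=0$, the decoder stops. Otherwise put
$$\Lambda=\min\{H^2g,n\},\qquad g_0=\lceil N^{\gamma/4}/p\rceil .$$

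#### 4.3.3 Deciding one item

For a table $h$ with entries in $[\gamma,1]$, an integer $K$, a random count $U$ and an outcome $y$, put
$$\pi=\mathbb E\,h(m,K+U),\qquad a=\frac{\mathrm{Cov}(U,h(m,K+U))}{\mathbb EU},\qquad\lambda(h,K,U)=1+\frac{a_y}{\pi_y},\tag{2}$$
with $a=0$ if $U\equiv0$. Both $\pi_y$ and $\pi_y+a_y$ are averages of entries of $h$, so $\lambda\in[\gamma,1/\gamma]$. Under a law $h$, observing $y$ multiplies the mean of $U$ by $\lambda$.

A *decision* about position $x$ uses three inputs:

- the current estimate $\hat S$;
- an interval $Z$ of length at most $\Lambda$, called the *zone*, in which $\hat S$ may be wrong;
- a list of tests, each with a window $W$, a pool $P$, an outcome $y$ and a *hidden interval* $G$, where $x\in G\subset W$.

For each listed test put $R=|G|$, $u=|P\cap G|$, $q=u/R$ and $Z'=(Z\cap W)\setminus G$. Form $\tilde S$ from $\hat S$ by adding or deleting the leftmost available positions of $Z'$ until $|\tilde S\cap Z'|=\lfloor p|Z'|\rfloor$. This prevents earlier mistakes from biasing the counts in one direction. Then put
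$$\hat K=|(P\setminus G)\cap\tilde S|,\qquad\hat\lambda=\lambda(\hat f,\hat K,U^\circ),\qquad U^\circ\sim\mathrm{Bin}(u,p).$$
With sums running over the list, declare $x$ defective if and only if
$$\Gamma:=\sum\big[\mathbf 1\{x\in P\}\ln\hat\lambda-q(\hat\lambda-1)\big]\ \ge\ (1-\varepsilon/4)\hat\Phi,\qquad\hat\Phi:=\sum q\,\varphi(\hat\lambda).$$

There are two kinds of decisions.

- A **forward decision** lists the main tests whose window ends at a position $e$ with $g<e-x+1\le n-g_0$, and takes $G=[x,e]$. If $\Lambda<n$, the zone is the part of the current block before $x$. If $\Lambda=n$, the zone is $(x-n,x)$.
- A **check decision** lists the check tests of the block containing $x$. For each test it draws $R$ uniformly from $(g,Hg]$ and takes $G=(x-R,x]$. The zone is the block.

**Algorithm 1: Blind decoding**

1. Decode the seed and let $\hat S$ be the result. Compute $p,\hat f,g,\Lambda$.
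2. For $x=n+1,\dots,N'$:
   - (a) Add $x$ to $\hat S$ if its forward decision declares it defective.
   - (b) If $\Lambda<n$ and $x$ ends a block, make check decisions for all positions of the block from the current $\hat S$. Then overwrite the block with the results.
3. Return the items at the positions $\hat S\cap[1,N]$.

Under (A3), this takes polynomially many arithmetic operations. Neither the design nor the decoder uses $f$ or $d$.

## 5 Main results

### 5.1 Decoding under an arbitrary law

**Theorem 1.** *Assume (A1)–(A3), and put $I=\sum_m w(m)I_f(m)$. The scheme of Section 4 uses $(1+o(1))t$ tests. For every defective set $S$ of size $d$, the following hold with probability $1-o(1)$.*

*(a) If $tI\ge(1+\varepsilon)\,d\ln(N/d)$, then at most $dN^{-\kappa}$ items are misclassified.*

*(b) If $tI\ge(3/c_0)\,d\ln N$, then no item is misclassified.*

We assume the hypothesis of (a) throughout, since that of (b) implies it. Then $tI\ge d$, $t\ge d$ and $I\ge N^{-1/\gamma}$. In particular, negligible terms are smaller than $I$ divided by any fixed power of $N$.

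In the analysis, $p$ denotes the true fraction of defective items in the seed. By Bernstein's inequality, w.o.p. every interval $G$ of length at most $n$ contains $|G|d/N\pm\ell\sqrt{1+|G|d/N}$ defective items. Fix such an ordering. Then $|d/(pN)-1|\lesssim\ell/\sqrt{pn}$, $pn\ge N^{\gamma/2}/2$, and all these intervals satisfy
$$\big||G\cap S|-p|G|\big|\le3\ell\sqrt{1+p|G|}.\tag{3}$$

Call a set $G$ *balanced* for a set $S'$ if
$$p|G|\ge N^{\gamma/4}\qquad\text{and}\qquad\big||G\cap S'|-p|G|\big|\le H^2\sqrt{p|G|}.$$
The next lemma is proved in Appendix A.

**Lemma 1.** *Let $U\sim\mathrm{Hyp}(R,k,u)$ and $U^\circ\sim\mathrm{Bin}(u,p)$. Suppose that either $(R,k)=(|G|,|G\cap S'|)$ for a balanced $G$ and $u\le RN^{-\gamma/4}$, or $(R,k)=(N,d)$ and $u\le N^{1-\gamma}$. Then for all $j$,*
$$|\Pr(U=j)-\Pr(U^\circ=j)|\le H^{-1}\Pr(U^\circ=j)+\mathrm{negl}.$$

Thus expectations of nonnegative, polynomially bounded functions agree up to a factor $1+O(1/H)$ and a negligible term. This also holds for functions of the ordered sample, because given the count, the arrangement is uniform in both models.

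For a random test in a window containing a balanced $G$, the mean of $u$ is at most $RN^{-\gamma/2}$. Hence the condition $u\le RN^{-\gamma/4}$ holds w.o.p., and we use this without further comment.

#### 5.1.1 The information profile

In the ideal model, let $\lambda^\circ=\lambda(f,K,U^\circ)$, and define
$$\iota(R)=\mathbb E[q\,\varphi(\lambda^\circ)],\qquad F(R)=p\sum_{r\le R}\iota(r).$$

**Lemma 2.** *We have $F(n)=(1+o(1))I$. For all $R\le n$, we have $F(R)\asymp V(R)$ and $\iota(R)\lesssim\ell N^{-\gamma/2}I$.*

*Proof.* Fix $m$, and reveal the statuses of the pool members one at a time. Suppose that $u$ members remain and $K$ defective ones have been seen. Let
$$\Delta_u(K)=\mathbb E\big[f(m,K+1+U')-f(m,K+U')\big],\qquad U'\sim\mathrm{Bin}(u-1,p),$$
and let $\alpha_u=\mathbb E|\Delta_u(K)|^2$. In (2) we have $a=(1-p)\Delta_u$. By Jensen's inequality, $\alpha_u$ is nonincreasing in $u$. Orthogonality of martingale increments gives, for fixed $m$ and $u$,
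$$\mathbb E\,\mathrm{Var}\big(f(m,K+U^\circ)\mid K\big)=p(1-p)\sum_{v\le u}\alpha_v.\tag{4}$$

Given $K$, the mutual information between the next status and the outcome is
$$pD(\pi+a\|\pi)+(1-p)D(\pi-p\Delta_u\|\pi)=(1+O(p))\,pD(\pi+a\|\pi).$$
Put $\beta_u=\mathbb E\,D(\pi+a\|\pi)=\mathbb E[\varphi(\lambda^\circ)\mid m,u]$, so that $\beta_u\asymp\alpha_u$. By the chain rule, $p\sum_{u\le m}\beta_u$ is $1+O(p)$ times the mutual information $I(J;Y)$ for $J\sim\mathrm{Bin}(m,p)$.

For any distribution of $J$, we have $I(J;Y)=\min_\nu\mathbb E\,D(f(m,J)\|\nu)$, where $\nu$ may be restricted to have entries at least $\gamma$. Lemma 1 therefore gives
$$p\sum_{u\le m}\beta_u=(1+o(1))I_f(m)+\mathrm{negl}.$$

Let $u_r$ be the number of pool members among the last $r$ positions of the window. Given $u_r$, the first of these positions is in the pool with probability $u_r/r$. Consequently
$$F(R)=p\,\mathbb E\sum_{v\le u_R}\beta_v .$$
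Together with (4), this proves the first two claims.

For the last claim, let $J'\sim\mathrm{Bin}(m-1,p)$ and $J\sim\mathrm{Bin}(m,p)$. Then
$$\Pr(J'=j)\le2\Pr(J=j),\qquad\Pr(J'+1=j)=\frac{j}{mp}\Pr(J=j),$$
and $J'+1\le\ell(1+mp)$ w.o.p. Comparing both terms of $\Delta_1$ with $\mathbb Ef(m,J)$ gives
$$\alpha_u\le\alpha_1\lesssim\ell\Big(1+\frac1{mp}\Big)\mathrm{Var}f(m,J)+\mathrm{negl}.$$
Multiply by $\mathbb E[q\mid m]=m/n$ and average over $m$. The claim follows from $m/n+1/(pn)\lesssim N^{-\gamma/2}$ and $V(n)\asymp I$. ∎

#### 5.1.2 The seed, the law and the scale

**Lemma 3.** *W.o.p. the seed is decoded exactly.*

*Proof.* By Hoeffding's inequality, each $\eta_y(x)$ is within $1/\sqrt b$ of its mean given the batch, except with probability $2e^{-2\ell}$. This mean is the probability of outcome $y$ when $x$ is selected. It is the same for all non-defective items of a group. These items form a strict majority of the group, except with probability at most $2^\ell p^{\ell/2}$.

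So w.o.p. no non-defective item is declared defective. Moreover, a defective item $x$ is found if it lies in a group where $|\Delta|_\infty>4/\sqrt b$. Here $\Delta$ is the difference between the mean vector of $x$ and that of a non-defective item in its place.

Some size $m$ in the support of $w$ has $\mathrm{Var}f(m,J)\ge V(n)\gtrsim I$ in the ideal model. By (4) and the monotonicity of $\alpha_u$, some power of two $r\le m$ has $\alpha_r\gtrsim I/(rp\ell)$.

In a batch with these $m$ and $r$, the item $x$ lies in a group with probability $r\ell/n$. Condition on this event. Then $\Delta$ is a function of the background and the other groups, which form a uniform sample from the rest of the seed. For independent statuses, the mean of $\Delta$ given the background is $\Delta_r(K)$. Jensen's inequality and Lemma 1 give
$$v:=\mathbb E|\Delta|_\infty^2\gtrsim\frac{I}{rp\ell},\qquad\text{and hence}\qquad tv\gtrsim\frac N{r\ell}.$$

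Values $|\Delta|_\infty^2\le v/2$ contribute at most $v/2$ to this mean. Splitting the other values dyadically, we find a power of two $b\le64/v$ with
$$\Pr\big(|\Delta|_\infty^2>16/b\big)\gtrsim bv/\ell .$$
For this $b$ we have $t/(Hb\ell^3)\gtrsim N^\gamma/(H\ell^4)\to\infty$, so the corresponding batches are present in the design. The expected number of them in which $x$ lies in a group with $|\Delta|_\infty>4/\sqrt b$ is
$$\gtrsim\frac{t}{Hb\ell^3}\cdot\frac{r\ell}{n}\cdot\frac{bv}{\ell}\gtrsim\frac{N}{H\ell^4n}\ge\frac{N^{\gamma/2}}{H^2\ell^4}\ge\ell .$$
The batches are independent, so every defective seed item is found w.o.p. ∎

From now on we may suppose that the decoder is given the true seed.

**Lemma 4.** *W.o.p. $\|\hat f-f\|^2\le I/H$, the scale $g$ exists, and*
$$pg\ge N^{\gamma/3},\qquad F(Hg)\gtrsim I\ell^{-1/\kappa},\qquad F(g)+I/H\lesssim F(Hg)/\ell .\tag{5}$$

*Proof.* Fix $m$ and put $t_0=\lfloor t/H\rfloor$. Let $P_j$ be the probability that a training test contains $j$ defective items. W.o.p.,
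$$P_j\,|\hat f(m,j)-f(m,j)|^2\lesssim\ell/t_0\qquad\text{for all }j.$$
This is trivial if $t_0P_j<\ell$. Otherwise there are at least $t_0P_j/2$ samples w.o.p., and Hoeffding's inequality applies.

The counts $j>\ell(1+mp)$ have negligible mass. Summing over the other counts, and using Lemma 1 and $1/t\le I/d$, gives
$$\|\hat f-f\|^2\lesssim\ell^2HN^{-\gamma}I=o(I/H).$$

As a function of $f$, the quantity $\sqrt{V(R)}$ is a seminorm bounded by $\|f\|$. Hence
$$\Big|\sqrt{\hat V(R)}-\sqrt{V(R)}\Big|\le\sqrt{I/H}.\tag{6}$$

Search through $R=n,n/H,\dots$, and stop when $\hat V(R/H)\le\hat V(R)/\ell$. Every $R$ visited satisfies $\hat V(R)\ge\hat V(n)\ell^{-1/\kappa}$. By (6) and Lemma 2, it satisfies $F(R)\gtrsim I\ell^{-1/\kappa}$. The last bound of Lemma 2 then forces $pR\gtrsim N^{\gamma/2}\ell^{-1-1/\kappa}$.

So the search cannot reach $R=1$. It stops at $R=Hg$, and the first two bounds of (5) hold. The third follows from the stopping rule and (6). ∎

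Fix such an $\hat f$. It is independent of the main tests and the check tests.

#### 5.1.3 One decision

In either kind of decision, every permitted value of $R$ occurs the same expected number of times. Call this number $\rho$, and put
$$\Phi^*=\rho\sum_R\iota(R),$$
where the sum is over the permitted values.

For a forward decision, $\rho=t/N'$. Lemma 2 and (5) give
$$\Phi^*=\frac{t}{pN'}\big(F(n-g_0)-F(g)\big)=(1+o(1))\frac{tI}{d}.\tag{7}$$
For a check decision, $\Lambda=H^2g$ and $\rho\gtrsim tH/(\ell N)$. Therefore
$$\Phi^*=\frac\rho p\big(F(Hg)-F(g)\big)\gtrsim H\ell^{-1-1/\kappa}\ge\ell .\tag{8}$$
In both cases, (5) gives
$$\frac\rho p\big(F(g)+I/H\big)\lesssim\frac{\Phi^*}{\ell}.\tag{9}$$

For a listed test, let $K=|(P\setminus G)\cap S|$, $k=|G\cap S|$ and $U\sim\mathrm{Hyp}(R,k,u)$. We compare the decoder's value $\hat\lambda$ with the ideal value $\lambda^\circ=\lambda(f,K,U^\circ)$ and the true value $\lambda=\lambda(f,K,U)$. Put
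$$\Phi^\circ=\sum q\,\varphi(\lambda^\circ),\qquad M=\sum q\big[(\lambda-\lambda^\circ)^2+(\hat\lambda-\lambda^\circ)^2\big],\qquad\zeta=(\ln N)^{-1/2}.$$

A decision is *good* if $|\Phi^\circ-\Phi^*|\le\zeta\Phi^*$ and $M\le\zeta\Phi^*$. An estimate is *admissible* for a decision if it is wrong in at most $pg/H$ of the positions decoded so far, and all these positions lie in the zone.

**Lemma 5.** *W.o.p. every decision is good for every admissible estimate.*

*Proof.* Fix a decision and an admissible estimate. In Steps 1–4 we consider one random test with given $W$ and $G$. Write $(\pi,a)$, $(\pi^\circ,a^\circ)$ and $(\hat\pi,\hat a)$ for the pairs in (2) that define $\lambda$, $\lambda^\circ$ and $\hat\lambda$. Tests with $u=0$ contribute nothing.

*Step 1: bounded terms.* By (3), both $G$ and $W\setminus G$ are balanced for $S$. In particular, $\mathbb EU=(1+O(1/H))up$. The variance of a binomial or hypergeometric variable is at most its mean. So Cauchy–Schwarz gives $|a|,|a^\circ|,|\hat a|\lesssim(up)^{-1/2}$. Every term of $\Phi^\circ$ and $M$ therefore lies in $[0,O(1/(pg))]$. Also
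$$|\lambda-\lambda^\circ|\lesssim|a-a^\circ|+(up)^{-1/2}|\pi-\pi^\circ|,\tag{10}$$
and the same holds for $\hat\lambda$.

*Step 2: the main term.* Given $m$ and $u$, the counts inside and outside $G$ are independent and hypergeometric. Applying Lemma 1 to both gives
$$\mathbb E[q\,\varphi(\lambda^\circ)]=(1+O(1/H))\,\iota(R)+\mathrm{negl}.$$

*Step 3: the true value.* Fix $m,u,K$. Let $h(j)=f(m,K+j)-\pi^\circ$ and $s^2=\mathbb E|h(U^\circ)|^2$. Up to negligible terms, Lemma 1 and Cauchy–Schwarz give
$$|\mathbb Eh(U)|\le\frac sH,\qquad|\mathbb EU-up|\le\frac{\sqrt{up}}H,\qquad\big|\mathbb E[(U-up)h(U)]-up\,a^\circ\big|\le\frac{s\sqrt{up}}H .$$
Since $|a^\circ|\le s/\sqrt{up}$ and $\mathbb EU=(1+O(1/H))up$, it follows that $|a-a^\circ|\lesssim s/(H\sqrt{up})$. By Lemmas 1 and 2, $\mathbb Es^2\lesssim I$. Thus (10) gives
$$\mathbb E[q(\lambda-\lambda^\circ)^2]\lesssim\frac{I}{H^2pR}.$$

*Step 4: the decoder's value.* By (10) and Cauchy–Schwarz,
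$$(\hat\lambda-\lambda^\circ)^2\lesssim\frac1{up}\,\mathbb E_{U^\circ}\big|\hat f(m,\hat K+U^\circ)-f(m,K+U^\circ)\big|^2 .$$
Let $S'\subset W$ agree with $S$ on $G$ and with $\tilde S$ on $W\setminus G$. Using Lemma 1 to replace $U^\circ$ by the true count, we obtain
$$\mathbb E[q(\hat\lambda-\lambda^\circ)^2]\lesssim\frac1{pR}\,\mathbb E\big|\hat f(m,|P\cap S'|)-f(m,|P\cap S|)\big|^2+\mathrm{negl}.\tag{11}$$

The set $Z'$ consists of at most two intervals, of total length at most $H^2g$. By (3), the definition of $\tilde S$, admissibility and $pg\ge N^{\gamma/3}$,
$$\big||S'|-|S\cap W|\big|\lesssim\ell H\sqrt{pg},\qquad|S'\triangle(S\cap W)|\le3pg/H .$$
Hence $W$ is balanced for $S'$. By Lemmas 1 and 4, the mean square of $(\hat f-f)(m,|P\cap S'|)$ is $O(I/H)$.

It remains to compare $f$ at the two counts. Choose a set $Q\subset W$ of size $g$ that contains $S'\triangle(S\cap W)$ and exactly $\lfloor pg\rfloor$ elements of $S$. This is possible because $n\ge Hg$. Both $Q$ and $W\setminus Q$ are balanced for both $S$ and $S'$.

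Condition on $m$ and $P\setminus Q$. The two counts have the same contribution $K_Q$ from outside $Q$. By Lemma 1, each of their contributions from inside $Q$ is comparable with $U_Q\sim\mathrm{Bin}(|P\cap Q|,p)$. Let $z=\mathbb E_{U_Q}f(m,K_Q+U_Q)$. Applying Lemma 1 also to $K_Q$, we get
$$\mathbb E\big|f(m,|P\cap S|)-z\big|^2+\mathbb E\big|f(m,|P\cap S'|)-z\big|^2\lesssim V(g)+\mathrm{negl}.$$
The triangle inequality and (11) now give
$$\mathbb E[q(\hat\lambda-\lambda^\circ)^2]\lesssim\frac{F(g)+I/H}{pR}.$$

*Step 5: concentration.* Sum these estimates over the tests. By (9) and $\sum_R1/R\lesssim\ln N$,
$$\mathbb E\Phi^\circ=(1+O(1/H))\Phi^*,\qquad\mathbb EM\lesssim\Phi^*/\ln N .$$
Both sums have independent terms in $[0,O(1/(pg))]$, and $\Phi^*\gtrsim\ln N$. By the Chernoff bound, the decision fails to be good with probability at most
$$3\exp\big(-\Omega(\zeta^2\Phi^*pg)\big)\le\exp(-\Omega(pg)).$$
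There are $O(N)$ decisions, each with at most $(N+1)^{pg/H}=e^{o(pg)}$ admissible estimates. A union bound completes the proof. ∎

**Lemma 6.** *Fix the estimate, and condition on $(m,W,G,P\setminus G,y)$ for every listed test. Suppose that the decision is good. Then it is wrong with probability at most $e^{-c_0\Phi^*}$ if $x\in S$, and at most $e^{-(1-\varepsilon/3)\Phi^*}$ if $x\notin S$.*

*Proof.* The tests remain independent under this conditioning, and $\hat\Phi$ is fixed. The conditional mean of $|P\cap G\cap S|$ is $\lambda uk/R$. By symmetry among the defective positions of $G$, and among the other positions,
$$\Pr(x\in P)=\begin{cases}q\lambda,&x\in S,\\[2pt] q\Big(1-\dfrac{k}{R-k}(\lambda-1)\Big),&x\notin S.\end{cases}$$
Goodness and Cauchy–Schwarz give
$$\hat\Phi=(1+o(1))\Phi^*,\qquad\sum q|\lambda-\hat\lambda||\hat\lambda-1|=o(\Phi^*),\qquad\sum q|\lambda-1||\hat\lambda-1|\lesssim\Phi^* .$$

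Suppose that $x\in S$, and take $s=\varepsilon/(8c_1)$. By $1+z\le e^z$ and (1),
$$\ln\mathbb Ee^{-s\Gamma}\le\sum q\big[\lambda(\hat\lambda^{-s}-1)+s(\hat\lambda-1)\big]\le-s(1-\varepsilon/8)\hat\Phi+o(\Phi^*).$$
Markov's inequality bounds the error probability by $\exp(-(s\varepsilon/8-o(1))\Phi^*)\le e^{-c_0\Phi^*}$.

Suppose that $x\notin S$, and take $s=1-\varepsilon/20$. Since $k/(R-k)\lesssim p$,
$$\ln\mathbb Ee^{s\Gamma}\le\sum q\big[\hat\lambda^s-1-s(\hat\lambda-1)\big]+O(p\Phi^*).$$
The function $z^s$ is strongly concave on $[\gamma,1/\gamma]$, so the sum is $-\Omega(\Phi^*)$. The right side is therefore negative. The error probability is at most $\exp(-s(1-\varepsilon/4)\hat\Phi)\le e^{-(1-\varepsilon/3)\Phi^*}$. ∎

#### 5.1.4 Proof of Theorem 1

First modify Algorithm 1 so that Step 2(b) overwrites each block with its true statuses. The estimates of the modified algorithm do not depend on the check tests.

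Let $\mathcal F_x$ be generated by the sizes, windows and outcomes of all main tests, and by their members at positions before $x$. It determines the estimate used at $x$, and whether the forward decision at $x$ is good. The result of this decision is determined by $\mathcal F_{x+1}$. For the listed tests, conditioning on $\mathcal F_x$ is exactly the conditioning of Lemma 6.

Let $E_x$ indicate that the forward decision at $x$ is good and wrong. By (7), $\Phi^*\ge(1+\varepsilon-o(1))L$. Since $L\ge\gamma\ln N$, Lemma 6 gives
$$\Pr(E_x=1\mid\mathcal F_x)\le\begin{cases}e^{-c_0L}\le H^{-9},&x\in S,\\ e^{-(1+\varepsilon/4)L}\le pH^{-9},&x\notin S.\end{cases}$$
By (3), these bounds sum to at most $3p\Lambda H^{-9}\le3pgH^{-7}$ over any interval of length at most $\Lambda$. Iterated conditioning gives $\mathbb E\exp(\sum E_x)\le\exp(6pgH^{-7})$ for such an interval. Hence, w.o.p., every such interval has $\sum E_x\le pg/H$.

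Assume this event and the event of Lemma 5. If all forward decisions before $x$ are good, then the estimate at $x$ is admissible, so the decision at $x$ is good too. By induction, all forward decisions are good. Every interval of length $\Lambda$ therefore contains at most $pg/H$ wrong ones.

If $\Lambda=n$, the modification has no effect. The number of errors is at most
$$\frac{N'}{n}\cdot\frac{pg}{H}\le\frac{pN'}{H^2}\le dN^{-\kappa}.$$

If $\Lambda<n$, the estimate at the end of each block is admissible w.o.p., and it is independent of the check tests. By Lemmas 5 and 6 and (8), all check decisions made from these estimates are correct w.o.p. Algorithm 1 then coincides with its modification and returns $S$ exactly. This proves (a).

Under the hypothesis of (b), (7) and Lemma 6 give $\Pr(E_x=1)\le N^{-2}$ for every $x$. So with probability $1-o(1)$ no forward decision is wrong, and the output is exact in both cases. ∎

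### 5.2 A matching lower bound

The following is the usual Fano bound [2], included for completeness.

**Theorem 2.** *Assume (A1), and let $S$ be a uniform $d$-subset. Consider any law $f$ and any non-adaptive design, possibly random, whose pool sizes satisfy $\sum_i\mathbb EI_f(m_i)\le\xi\,d\ln(N/d)$ for a constant $\xi$. For every decoder and every $\delta=o(1)$, the probability of making at most $\delta d$ errors is at most $\xi+o(1)$.*

*Proof.* The outcomes are independent given $S$ and the design. Hence $I(S;\mathbf y\mid\text{design})\le\sum_i\mathbb EI_f(m_i)$.

A fixed output is within distance $\delta d$ of $S$ with probability at most
$$(N+1)^{\delta d}(d/N)^d=e^{-(1-o(1))dL}.$$
Fano's inequality therefore bounds the success probability by $(\xi dL+\ln2)/((1-o(1))dL)$. ∎

### 5.3 The price of not knowing the dilution law

For a dilution law $f$, define
$$T(f)=\frac{d\ln(N/d)}{\max_{1\le m\le N}I_f(m)}.$$
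In this subsection, designs may depend on $d$ and may use pools of any size.

**Theorem 3.** *Assume (A1).*

*(a) Let $f$ be a known dilution law with $T(f)\le N^{1/\gamma}$. Then $(1+\varepsilon)T(f)$ non-adaptive tests suffice for almost exact recovery in polynomial time, and $(1-\varepsilon)T(f)$ do not suffice for any decoder.*

*Now let $dN^\gamma\le t\le N^{1/\gamma}$, and put $\Pi=\ln(\min\{t,N\}/d)$.*

*(b) One design with at most $t$ tests and one polynomial-time decoder achieve almost exact recovery for every dilution law with $T(f)\le(1-\varepsilon)t/\Pi$.*

*(c) For every non-adaptive design with at most $t$ tests, there is a dilution law with $T(f)\le(1+\varepsilon)t/\Pi$ under which almost exact recovery is impossible, even for a decoder that knows $f$.*

*Proof.* We apply Theorem 1 with $\gamma/2$ and $\varepsilon/2$ in place of $\gamma$ and $\varepsilon$. Let $z_m$ be the probability that a uniform pool of size $m$ contains a defective item. Let $m^*$ maximize $I_f$, and put $I^*=I_f(m^*)$.

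(a) Put $m_2=\lceil\ell N/d\rceil\le N^{1-\gamma/2}$. For $m>m_2$ we have $1-z_m\le e^{-\ell}$, so $I_f(m)$ is negligible. Thus $m^*\le m_2$ whenever $T(f)\le N^{1/\gamma}$. Now apply Theorem 1 with $w$ concentrated on $m^*$, and apply Theorem 2.

(b) We first show that
$$I_f(m')\ge\frac{m'}{m}\,I_f(m)\qquad(m'\le m).\tag{12}$$
The two probabilities of a positive outcome at size $m$ lie between those at size $m'$. So the binary channel at size $m$ is obtained from the one at size $m'$ by randomly processing its output, which cannot increase mutual information.

For a fixed channel, mutual information is concave in the input probability and vanishes at $0$. Hence $I_f(m')\ge(z_{m'}/z_m)I_f(m)$. Finally, $z_m$ is concave in $m$ with $z_0=0$, so $z_{m'}/z_m\ge m'/m$. This proves (12).

Put $m_1=\lceil N/t\rceil$. Draw $m\in[m_1,m_2]$ with probability proportional to $1/m$. The normalizing sum is $(1+o(1))\Pi$. Round $m$ down to a number of the form $\lceil(1+1/\ln N)^i\rceil$, and let $w$ be the resulting distribution. It has $O(\ln^2N)$ sizes, and rounding changes each size by a factor $1-o(1)$.

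Let $T(f)\le(1-\varepsilon)t/\Pi$. We have $I_f(m)\lesssim z_m\le md/N$ and $I^*\ge dL\Pi/t$. Hence $m^*\gtrsim L\Pi N/t$, and so $m_1-1=o(m^*)$. By (12),
$$\sum_m w(m)I_f(m)\ge\frac{1-o(1)}{\Pi}\sum_{m=m_1}^{m^*}\frac1m\cdot\frac m{m^*}\,I^*=(1-o(1))\frac{I^*}{\Pi}.$$
Thus $\lfloor(1-\varepsilon/4)t\rfloor$ main tests carry at least $(1+\varepsilon/2)dL$ nats, and Theorem 1 applies.

(c) Put
$$I_0=\frac{dL\Pi}{(1+\varepsilon)t},\qquad k_1=\Big\lceil\frac{\ell^2N}t\Big\rceil,\qquad k_2=\Big\lfloor\frac N{\ell d}\Big\rfloor .$$
For $k_1\le k\le k_2$, let $f^k$ be the dilution law with both error rates equal to $\theta$ for $m\le k$, and equal to $1/2$ for $m>k$. For $m\le k$ we have $z_m=(1+o(1))md/N=o(1)$. Therefore, uniformly in $\theta\in[\gamma,1/2]$,
$$I_{f^k}(m)=(1+o(1))\,\frac{md}N\,(1-2\theta)\ln\frac{1-\theta}{\theta}.$$

At $m=k$ and $\theta=\gamma$, this is $\Omega(\ell^2d/t)$, which exceeds $I_0$. At $\theta=1/2$ it is zero. Choose $\theta$ so that $I_{f^k}(k)=I_0$. Then $T(f^k)\le(1+\varepsilon)t/\Pi$.

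For every pool size $m$,
$$\sum_{k=k_1}^{k_2}\frac{I_{f^k}(m)}{k+1}\le(1+o(1))\,I_0\sum_{k\ge m}\frac m{k(k+1)}=(1+o(1))\,I_0 .$$
The weights $1/(k+1)$ sum to $(1+o(1))\Pi$. So for any design with at most $t$ tests, some $k$ satisfies
$$\sum_i\mathbb EI_{f^k}(m_i)\le(1+o(1))\frac{tI_0}{\Pi}=\frac{1+o(1)}{1+\varepsilon}\,dL .$$
By Theorem 2, the success probability under $f^k$ is at most $1/(1+\varepsilon)+o(1)$. ∎

## 6 Evaluations

### 6.1 Overview

Our results are asymptotic, and we report no experiments. Table 1 compares the guarantees.

**Table 1.** Comparison with existing work. Here $I^*=\max_mI_f(m)$.

| Scheme | Law | Knowledge used | Tests | Recovery | Time |
|---|---|---|---|---|---|
| [4], nonrandom | size-dependent, reliable up to size $N/2$ | a noise bound | $O(d^2\log^3N\log(d\log N))$ | exact, constant error probability | $O(t)$ |
| [9] | noisy, monotone, size-independent | law and $d$ | $O(d\log N/I^*)$ | exact | polynomial |
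| [11] | fixed $\theta_0,\theta_1$ | law and $d$ | $(1+\varepsilon)dL/I^*$ | almost exact | polynomial |
| Theorem 1(a) | arbitrary, under (A1)–(A3) | $w$ and $t$ | $(1+\varepsilon+o(1))dL/I$ | almost exact | polynomial |
| Theorem 1(b) | arbitrary, under (A1)–(A3) | $w$ and $t$ | $O(d\log N/I)$ | exact | polynomial |

### 6.2 Number of tests under power-law dilution

Let $\theta_0(m)=\theta_1(m)=\frac12-cm^{-\alpha}$, with constants $0<c,\alpha<\frac12$. For $m=\nu N/d$ with $\nu$ fixed,
$$I_f(m)=(8+o(1))\,c^2m^{-2\alpha}e^{-\nu}(1-e^{-\nu}).$$
Under (A1), Theorem 3(a) gives the sharp threshold
$$T(f)=(1+o(1))\,\frac{d\,(N/d)^{2\alpha}\ln(N/d)}{8c^2\max_{\nu>0}\nu^{-2\alpha}e^{-\nu}(1-e^{-\nu})}.$$
The design of Theorem 3(b), which is given only $N$, $d$ and its budget, succeeds with $(2\alpha+o(1))\ln(N/d)$ times as many tests.

## 7 Conclusion

Under (A1)–(A3), almost exact recovery is governed by the total mutual information of the tests, and the decoder needs neither knowledge of the noise law nor more than polynomial time. Ignorance of the law matters only when the pool sizes are chosen, and for dilution laws we have determined its cost to first order.

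It remains open whether Theorem 1 extends to pools of size $N^{1-o(1)}$, whether it holds with a nonrandom design and decoding time linear in the number of tests, and what the sharp constant for exact recovery is under an arbitrary law.

## A Proof of Lemma 1

Put $\sigma=\sqrt{1+up}$. In both cases of the lemma,
$$\frac{\sigma^2}{pR}\le2N^{-\gamma/4},\qquad\frac{\sigma\,|k-pR|}{pR}\lesssim H^2N^{-\gamma/8}.$$
In the second case, the latter bound follows from $|d/(pN)-1|\lesssim\ell/\sqrt{pn}$ and $\sigma^2/(pn)\lesssim N^{-\gamma/2}$.

In particular, $|\mathbb EU-up|\le\sigma$. By Bernstein's inequality, both distributions give negligible mass to the complement of
$$\mathcal J=\{0\le j\le u:\ |j-up|\le\ell\sigma\},$$
and both are positive on $\mathcal J$.

Let $\psi(j)=\Pr(U=j)/\Pr(U^\circ=j)$. For consecutive elements of $\mathcal J$,
$$\frac{\psi(j+1)}{\psi(j)}=\frac{(k-j)(1-p)}{p(R-k-u+j+1)}=1+\frac{k-pR-(j-up)-p}{p(R-k-u+j+1)}.$$
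The denominator is at least $pR/2$. Hence $\ln\psi$ varies over $\mathcal J$ by at most
$$O\Big(\frac{\ell\sigma\,(|k-pR|+\ell\sigma)}{pR}\Big)=O\big(\ell^2H^2N^{-\gamma/8}\big)=o(1/H).$$
Both distributions give mass $1-\mathrm{negl}$ to $\mathcal J$, so $\psi=1+o(1/H)$ on $\mathcal J$. Outside $\mathcal J$, both probabilities are negligible. ∎
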